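# A Short Proof of the Fixed Point Theorems for Overparameterized Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With more features than observed states, many weight vectors attain zero Bellman error, and the learning algorithm decides which one is returned. Xiao et al. (2022) identified the choices made by residual minimization (RM), temporal difference (TD) learning and fitted value iteration (FVI). We give a short, self-contained proof of this characterization, in which one triangle inequality yields the convergence of both RM and TD. The original convergence criterion for TD, $\gamma\|W\|<1$ for a certain core matrix $W$, is false in general, so it cannot be proved as printed. We prove convergence, for the original step sizes and every initialization, under the condition $\gamma\|W\|<2\sqrt{n_{\min}n_{\max}}/(n_{\min}+n_{\max})$, where $n_{\min}$ and $n_{\max}$ are the smallest and largest counts of an observed state. For equal counts this is the original condition. For unequal counts we show that no larger threshold is valid.

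## 1 Introduction

The main finding of Xiao et al. (2022) is that classical value estimators have different implicit biases. Started at zero, RM selects the shortest solution of the empirical Bellman equations, whereas TD and FVI select the solution spanned by the features of the observed states. This is the content of their Theorems 1–4. The difficult part is their Theorem 2, on TD, whose iteration matrix is not symmetric.

The original argument for TD unrolls the recursion, commutes a factor through the matrix powers and sums a Neumann series, whose convergence it does not establish. General initializations need a diagonalizability assumption. RM is handled by a separate eigendecomposition, and the minimum norm characterizations by Lagrangian duality.

None of these steps is needed. Once the proposed limit is subtracted, the error stays in a row space. Each eigenvalue of the update on that space has the form $1-\alpha+\beta$ with $|\beta|<\alpha\le1$, so it lies inside the unit disc. This treats RM and TD together. FVI then takes one substitution, and the minimum norm statements follow from Pythagoras' theorem.

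**What is and is not proved** We prove the following claims of Xiao et al. at full strength: the convergence and limit of RM, the iterates, convergence and limit of FVI, the limit of TD whenever it converges, and all three minimum norm characterizations. Two further claims are false, and we replace them.

- The condition $\gamma\|W\|<1$ does not always make TD converge. We prove that it does for equal counts, and find the optimal threshold for all other counts (Theorem 2 and Proposition 1).
- The condition $\gamma\|W\|\ge1$ does not force TD or FVI to fail from some initialization. We give a counterexample and derive the exact criteria (Example 2 and Proposition 2).

Their prediction error bounds and regularizers are separate contributions, which we do not treat.

## 2 Related work

Two later papers revisit the TD theorem. Che et al. (2024, Proposition 3.1) restate it with the added hypothesis that the iteration matrix has spectral radius below one. The only easily checked sufficient condition they report is orthonormal features with uniformly sampled states. Wu et al. (2025) point out that the original criterion is flawed, and obtain exact spectral criteria for arbitrary features using semiconvergent matrices and Drazin inverses. The discovery of the error is therefore not ours, and Proposition 2 is a special case of their criteria. Our contribution is a direct derivation of stability from $\|W\|$, together with the optimal constant, which we have not seen stated for this problem.

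The ingredients are classical. Sutton (1988) tested an eigenvector against a quadratic form to prove that on-policy TD with linearly independent state features converges for sufficiently small steps. We apply that test to the update matrix itself, which gives an explicit step size. Large step sizes for on-policy TD are analyzed by Kobeissi and Berthier (2026).

Our constant comes from the Kantorovich inequality (Greub and Rheinboldt, 1959), whose short proof we reproduce following Diaz and Metcalf (1963). Its use to keep a product of operators positive goes back to Gustafson (1968). Overmars et al. (2025) give a different off-policy threshold, for reversible chains. Our divergent examples are in the tradition of Baird (1995).

## 3 Preliminaries

**Notation** For a matrix $X$, we write $\|X\|$ for the spectral norm, $\rho(X)$ for the spectral radius, $\operatorname{row}(X)$ for the row space and $X^\dagger$ for the pseudoinverse. We set $\Pi_X=X^\dagger X$, and $u^*$ denotes the conjugate transpose of $u$.

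We use two textbook facts. First, the powers of a linear map on a finite-dimensional space tend to zero exactly when its spectral radius is below one, and they then decay geometrically. Second, if $X\theta=y$ is solvable, then $X^\dagger y$ is a solution lying in $\operatorname{row}(X)$.

**Linear Function Approximation** Consider a finite Markov reward process with rewards $r$ and discount $\gamma\in[0,1)$. The value of state $s$ is modeled as $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le1$. The matrix $\Phi$ has the feature vectors as its rows.

### 3.1 Batch Value Estimation

A data set contains $n$ transitions. They start from $k$ distinct states $x_1,\dots,x_k$, with counts $n_1,\dots,n_k\ge1$. Define:

- $D=\operatorname{diag}(n_1/n,\dots,n_k/n)$ and $R=(r(x_i))_{i\le k}$;
- $M\in\mathbb R^{k\times d}$, whose $i$-th row is $\phi(x_i)^\top$;
- $N\in\mathbb R^{k\times d}$, whose $i$-th row averages the features of the observed successors of $x_i$.

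With $A=M-\gamma N$, the empirical Bellman equations read $A\theta=R$.

**Overparameterized Features** As in Xiao et al., $d>k$, arbitrary targets on the observed states can be fitted, and zero Bellman error is attainable. That is, $M$ has rank $k$ and $A\theta=R$ is solvable.

**Algorithms** For a step size $\eta>0$, the three updates are

$$
\begin{aligned}
\text{RM:}\quad&\theta_{t+1}=\theta_t-\eta A^\top D(A\theta_t-R),\\
\text{TD:}\quad&\theta_{t+1}=\theta_t-\eta M^\top D(A\theta_t-R),\\
\text{FVI:}\quad&\theta_{t+1}=M^\dagger(R+\gamma N\theta_t).
\end{aligned}
$$

## 4 Fixed Points of Overparameterized Linear Value Estimation

The *core matrix* is $W=NM^\dagger$. A vector $e\in\operatorname{row}(M)$ equals $M^\dagger Me$, so

$$Ae=(I-\gamma W)Me\qquad\text{for all }e\in\operatorname{row}(M).\tag{1}$$

Suppose that $I-\gamma W$ is invertible, as it is when $\gamma\|W\|<1$. By Eq. (1), $A$ then maps $\operatorname{row}(M)$ bijectively onto $\mathbb R^k$, with inverse $G=M^\dagger(I-\gamma W)^{-1}$. The two solutions of interest are

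$$\theta_{\rm RM}=A^\dagger R,\qquad\theta_{\rm TD}=GR=M^\dagger(I-\gamma W)^{-1}R.$$

The convergence of RM and TD rests on one lemma. All proofs are in Appendix A.

**Lemma 1.** *Let $X\in\mathbb R^{k\times d}$, $V\in\mathbb R^{k\times k}$ and $\eta>0$. Suppose that every row $X_i$ satisfies $\eta\|X_i\|^2\le1$, and that*

$$|u^*DVu|<u^*Du\qquad\text{for all nonzero }u\in\mathbb C^k.\tag{2}$$

*Then $T=I-\eta X^\top D(I-V)X$ satisfies $T^te\to0$ for every $e\in\operatorname{row}(X)$.*

**Overparameterized Residual Minimization** RM is the case $X=A$, $V=0$.

**Theorem 1.** *If $\eta\le1/(1+\gamma)^2$, then RM converges from every $\theta_0$ to $\theta_0+A^\dagger(R-A\theta_0)$. For $\theta_0=0$ the limit is $\theta_{\rm RM}$.*

**Overparameterized TD Learning** TD is the case $X=M$, $V=\gamma W$. We measure the balance of the data by

$$c=\frac{2\sqrt{n_{\min}n_{\max}}}{n_{\min}+n_{\max}}\in(0,1],$$

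which equals one exactly when all counts agree.

**Theorem 2.** *(a) If $\gamma\|W\|<c$ and $\eta\le\max\{1,1/\|\Phi\|\}$, then TD converges from every $\theta_0$ to $\theta_0+G(R-A\theta_0)$. For $\theta_0=0$ the limit is $\theta_{\rm TD}$.*

*(b) If $I-\gamma W$ is invertible, then every convergent run of TD has this limit, whatever the counts and the step size.*

Part (a) covers the whole original range $\eta<1/((1+\gamma)\|\Phi\|)$ and needs no diagonalizability.

**Remark 1.** The limit does not depend on $D$. Hence, on any data set, the original hypothesis $\gamma\|W\|<1$ gives convergence to the same limit if TD weights the distinct states equally, using $I/k$ in place of $D$.

**Overparameterized Fitted Value Iteration** Here the counts play no role. Write $\mathcal T_Wz=R+\gamma Wz$.

**Theorem 3.** *The FVI iterates are $\theta_{t+1}=M^\dagger\mathcal T_W^t(R+\gamma N\theta_0)$. If $\rho(\gamma W)<1$, and in particular if $\gamma\|W\|<1$, they converge to $\theta_{\rm TD}$ from every $\theta_0$.*

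### 4.1 Unified View of the Fixed Points

The next statement contains Theorem 4 and Corollary 1 of Xiao et al. Its last part says when the two fixed points differ.

**Theorem 4.** *(a) $\theta_{\rm RM}$ is the unique minimizer of $\|\theta\|$ subject to $M\theta=R+\gamma N\theta$.*

*If $I-\gamma W$ is invertible, so that $\theta_{\rm TD}$ is defined, then the following also hold.*

*(b) $\theta_{\rm TD}$ is the unique minimizer when the constraint $\theta\in\operatorname{row}(M)$ is added.*

*(c) $\theta_{\rm TD}$ is the unique minimizer of $\|\theta\|$ subject to $M\theta=R+\gamma N\Pi_M\theta$.*

*(d) $\theta_{\rm RM}=\Pi_A\theta_{\rm TD}$. The two points coincide for all $R$ if $\operatorname{row}(\gamma N)\subseteq\operatorname{row}(M)$. Otherwise they differ for all $R$ outside a proper subspace of $\mathbb R^k$.*

### 4.2 Sharpness of the Convergence Conditions

Let $\delta_t=R-A\theta_t$ be the residual of TD. The columns of $M^\top$ lie in $\operatorname{row}(M)$, so Eq. (1) gives

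$$\delta_{t+1}=(I-\eta B)\delta_t,\qquad B=AM^\top D=(I-\gamma W)MM^\top D.\tag{3}$$

The gap in the original proof is at this point. Its Eq. (55) bounds $\|\eta B\|$, but the series it then sums requires $\rho(I-\eta B)<1$. The latter can fail as soon as $\gamma\|W\|$ exceeds $c$.

**Proposition 1.** *Fix $\gamma\in(0,1)$, counts that are not all equal, and $g\in(c,1)$. There is an instance with these counts, with $\Phi$ of full rank and $\gamma\|W\|=g$, on which TD from $\theta_0=0$ satisfies $\|\theta_t\|\to\infty$ for every $\eta>0$.*

For equal counts the threshold $c=1$ cannot be raised either, since $\gamma W=I$ leaves $\theta_{\rm TD}$ undefined.

**Example 1.** Two states lead to each other and are observed nine times and once, respectively. Take $\gamma=9/10$, $R=(1,0)^\top$, and features $(1/3,0,0)$ and $(4/5,3/5,0)$. Then $W$ is a permutation matrix, so $\gamma\|W\|=9/10<1$. However,

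$$B=\begin{bmatrix}-29/250&-19/300\\3/20&19/250\end{bmatrix}$$

has trace $-1/25$ and positive determinant. Both eigenvalues have negative real part, so by Eq. (3) TD diverges from zero for every step size.

On a given instance, convergence is decided by spectral radii rather than norms.

**Proposition 2** (cf. Wu et al., 2025)**.** *Let $I-\gamma W$ be invertible. TD converges from every $\theta_0$ if and only if $\rho(I-\eta B)<1$. FVI converges from every $\theta_0$ if and only if $\rho(\gamma W)<1$.*

**Example 2.** Two states with features $(1,0,0)$ and $(0,1,0)$ are observed once each, and both lead to the first state. Take $\gamma=9/10$. Both rows of $W$ equal $(1,0)$, so $\gamma\|W\|=0.9\sqrt2>1$. Yet $\rho(\gamma W)=0.9$, and $B=(I-\gamma W)/2$ has eigenvalues $1/20$ and $1/2$. Thus FVI, and TD with any $\eta<4$, converge from every initialization. This refutes the converse assertions in the original Theorems 2 and 3.

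## 5 Conclusion

Each of the three algorithms is tied to a row space, and its limit is the solution of the Bellman equations that this space singles out. One eigenvalue estimate proves the convergence of both RM and TD. It also shows how much unbalanced data costs TD: the admissible size of $\gamma\|W\|$ falls from one to the ratio of the geometric and arithmetic means of the extreme counts.

# Appendix

## A Proofs

Sections A.1–A.5 prove the fixed point theorems. Sections A.6 and A.7 concern sharpness only.

### A.1 Proof of Lemma 1

The complex span of the rows of $X$ is invariant under $T$. Let $x$ be a unit eigenvector of $T$ in this span, with eigenvalue $\lambda$, and put $u=Xx$. Then $u\ne0$ because $x\perp\ker X$. Also $\eta u^*Du\le\sum_iD_{ii}\,\eta\|X_i\|^2\le1$. By Eq. (2),

$$|\lambda|=|x^*Tx|=|1-\eta u^*Du+\eta u^*DVu|\le1-\eta u^*Du+\eta|u^*DVu|<1.$$

So the restriction of $T$ to this span has spectral radius below one. □

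### A.2 Proof of Theorem 1

The proposed limit $\bar\theta$ satisfies $A\bar\theta=R$ and $\theta_0-\bar\theta\in\operatorname{row}(A)$. Therefore

$$\theta_t-\bar\theta=(I-\eta A^\top DA)^t(\theta_0-\bar\theta).$$

The rows of $A$ have norm at most $1+\gamma$, so Lemma 1 applies with $X=A$ and $V=0$. □

### A.3 Proof of Theorem 2

The proposed limit $\bar\theta$ is the unique solution of $A\theta=R$ in $\theta_0+\operatorname{row}(M)$. Every TD iterate lies in this affine space.

(a) The error $e_t=\theta_t-\bar\theta$ lies in $\operatorname{row}(M)$, so Eq. (1) gives

$$e_{t+1}=\big(I-\eta M^\top D(I-\gamma W)M\big)e_t.$$

We apply Lemma 1 with $X=M$ and $V=\gamma W$. The step size is admissible because $\|M_i\|^2\le\|M_i\|\le\min\{1,\|\Phi\|\}$.

To check Eq. (2), let $a=n_{\min}/n$ and $b=n_{\max}/n$. The diagonal matrix $(D-aI)(bI-D)$ has nonnegative entries, so

$$(a+b)\,u^*Du\ge\|Du\|^2+ab\|u\|^2\ge2\sqrt{ab}\,\|Du\|\|u\|.$$

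Hence, for $u\ne0$,

$$|u^*D(\gamma W)u|\le\gamma\|W\|\,\|Du\|\|u\|<c\,\|Du\|\|u\|\le u^*Du.$$

(b) A limit $\theta$ lies in $\theta_0+\operatorname{row}(M)$ and satisfies $M^\top D(A\theta-R)=0$. Since $M^\top D$ is injective, $A\theta=R$, and so $\theta=\bar\theta$. □

### A.4 Proof of Theorem 3

Put $z_t=R+\gamma N\theta_t$. Then $\theta_{t+1}=M^\dagger z_t$ and $z_{t+1}=\mathcal T_Wz_t$, which gives the formula. If $\rho(\gamma W)<1$, then $\bar z=(I-\gamma W)^{-1}R$ satisfies $z_t-\bar z=(\gamma W)^t(z_0-\bar z)\to0$. Thus $\theta_t\to M^\dagger\bar z=\theta_{\rm TD}$. □

### A.5 Proof of Theorem 4

Any solution of a system $X\theta=y$ is the sum of $X^\dagger y\in\operatorname{row}(X)$ and a vector in $\ker X$. These are orthogonal, so $X^\dagger y$ is the unique shortest solution.

(a) Take $X=A$ and $y=R$.

(b) Since $A$ is a bijection from $\operatorname{row}(M)$ to $\mathbb R^k$, the only feasible point is $GR$.

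(c) Since $N\Pi_M=WM$, the constraint is $M\theta=(I-\gamma W)^{-1}R$. Take $X=M$.

(d) We have $\Pi_A\theta_{\rm TD}=A^\dagger A\theta_{\rm TD}=A^\dagger R$. So the points agree exactly when $GR\in\operatorname{row}(A)$, a linear condition on $R$. It holds for all $R$ exactly when $\operatorname{row}(M)\subseteq\operatorname{row}(A)$. Both spaces have dimension $k$, so this is equivalent to $\operatorname{row}(A)\subseteq\operatorname{row}(M)$, that is, to $\operatorname{row}(\gamma N)\subseteq\operatorname{row}(M)$. □

### A.6 Proof of Proposition 1

Order the states so that $D_{11}=a=n_{\min}/n$ and $D_{22}=b=n_{\max}/n$. Choose $\tau\in(c/g,1)$, and define the $k\times k$ block diagonal matrices

$$K=\begin{bmatrix}b&\tau\sqrt{ab}\\\tau\sqrt{ab}&a\end{bmatrix}\oplus I_{k-2},\qquad U=\frac g\gamma\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus0_{k-2}.$$

The matrix $K$ is positive definite.

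Take states $x_1,\dots,x_k,y_1,\dots,y_k$, where $x_i$ leads to the absorbing state $y_i$. The data consist of $n_i$ copies of each transition $x_i\to y_i$. The reward is one at $x_1$ and zero elsewhere. Use the invertible feature matrix

$$\Phi=\sigma\begin{bmatrix}K^{1/2}&0\\UK^{1/2}&I_k\end{bmatrix},$$

with $\sigma>0$ small enough that all rows have norm at most one. Its two block rows are $M$ and $N$. Thus $d=2k$, $MM^\top=\sigma^2K$ and $W=U$. In particular $\gamma\|W\|=g<1$, so $A\theta=R$ is solvable.

The matrix $B$ of Eq. (3) is block diagonal. Its leading $2\times2$ block $B_2$ satisfies

$$\operatorname{tr}B_2=\sigma^2\sqrt{ab}\,(a+b)(c-g\tau)<0,\qquad\det B_2=\sigma^4a^2b^2(1-g^2)(1-\tau^2)>0.$$

Both eigenvalues of $B_2$ therefore have negative real part. For any $\eta>0$, both eigenvalues of $I-\eta B_2$ then have modulus above one, so $(I-\eta B_2)^{-t}\to0$. Since $\delta_0=R=(1,0,\dots,0)^\top$,

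$$\|R-A\theta_t\|=\|\delta_t\|\ge\|(I-\eta B_2)^{-t}\|^{-1}\to\infty.$$

Hence $\|\theta_t\|\to\infty$. □

### A.7 Proof of Proposition 2

If $\rho(I-\eta B)<1$, the TD increments $\eta M^\top D\delta_t$ decay geometrically, so TD converges. Conversely, if TD converges from every $\theta_0$, then $\delta_t\to0$ by Theorem 2(b). Since $A$ is surjective, $\delta_0$ is arbitrary, and Eq. (3) gives $(I-\eta B)^t\to0$.

For FVI, sufficiency is Theorem 3. Any limit of FVI lies in $\operatorname{row}(M)$ and solves $A\theta=R$, so it equals $\theta_{\rm TD}$. From $\theta_0=\theta_{\rm TD}+M^\dagger y$, the iterates are $\theta_{\rm TD}+M^\dagger(\gamma W)^ty$. Since $M^\dagger$ is injective, convergence for every $y$ forces $(\gamma W)^t\to0$. □
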